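# Tail-Constraining Control of Cooperative Networks with a Destabilizing Nonlinearity: Exact Anomalous Large Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-optimal and chance-constrained control of a quadratic cost were formulated for linear systems, where an atypically large cost is exponentially unlikely in the horizon $T$. We solve both problems, to leading logarithmic order and over all causal controls, for a class of finite nonlinear networks. The couplings are linear and nonnegative, the noises are independent, the control penalty is diagonal, and the on-site force behaves as $\varepsilon|x|^p$ at large $|x|$, with $\varepsilon>0$ and $p\ge2$. Suppose that the node farthest from the actuators lies at distance $d$, with $1\le d<\infty$. For $j$ above the optimal mean cost rate $j_0$, the least probability that the cost exceeds $jT$ is
$$\exp\big[-(\mathcal C+o(1))\big((j-j_0)T\big)^\alpha\big],\qquad \alpha=\frac{p+1}{2p^{d+1}-p+1}.$$
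The constant $\mathcal C$ is given by a Beta function and a static convex program. This optimum is attained without loss in the mean cost rate, although the risk-averse exponential criterion is infinite for every control. When $\varepsilon|x|^p$ perturbs a stable linear network, $j_0$ tends to its linear-quadratic value as $\varepsilon\to0$, while the tail is anomalous for every $\varepsilon>0$. The results are illustrated on an anharmonic string.

## I. Introduction

Control theory and statistical physics both describe noisy systems by stochastic differential equations, and each has its own tools for rare events. In control, the usual tool is the risk-sensitive criterion $\mathbb E\exp(\theta J)$, where $J$ is the accumulated cost [2, 3].

Chertkov, Kolokolov and Lebedev [1] proposed to work with the tail of $J$ directly. Their Tail-Optimum (TO) scheme minimizes the likelihood of a prescribed large cost. Their Chance-Constrained (CC) scheme minimizes the mean cost subject to a bound on that likelihood. For linear dynamics with constant linear feedback they found exponential tails, reduced both schemes to static optimizations, and analyzed a string of beads. They left weakly nonlinear systems open, reporting from preliminary tests that a nonlinearity affects the tail much more than the average. We determine this effect for a class of networks that contains an anharmonic version of their string. We formulate both schemes with tail probabilities in place of densities.

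Consider $N$ nodes, of which those in a set $\mathcal A$ are actuated:
$$\mathrm dx_i=\Big(f_i(x_i)+\sum_{k\ne i}A_{ik}x_k+u_i\Big)\mathrm dt+\mathrm d\xi_i,\qquad x(0)=0,\qquad u_i=0\ \text{ for } i\notin\mathcal A. \tag{1.1}$$
The cost is
$$J_T=\frac12\int_0^T(x^*Qx+u^*Ru)\,\mathrm dt, \tag{1.2}$$
where the asterisk denotes transposition. The following assumptions hold throughout.

* **(H1)** Each $f_i$ is locally Lipschitz, and $f_i(x)/|x|^p\to\varepsilon$ as $x\to\pm\infty$, where $p\ge2$ and $\varepsilon>0$.
* **(H2)** The network is cooperative: $A_{ik}\ge0$ for $i\neq k$. Every node can be reached from $\mathcal A$ along edges $k\to i$ with $A_{ik}>0$.
* **(H3)** The $\xi_i$ are independent Brownian motions with variances $V_it$, where $V_i>0$. The matrices $Q$ and $R$ are positive definite, and $R$ is diagonal.

The basic example is $f_i(x)=A_{ii}x+\varepsilon x^2$, the first anharmonic correction to a linear force.

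A control is any progressively measurable process on a filtered space on which $\xi$ is a Brownian motion. It may be nonlinear, history dependent or randomized, and it may depend on the horizon and on the cost threshold. Such controls can be conditioned and concatenated at stopping times [17]. We set $J_T=\infty$ if the state or the control cost explodes by time $T$.

Let $d_i$ be the graph distance from $\mathcal A$ to $i$. Put $d=\max_i d_i$, and let $F=\{i:d_i=d\}$ be the set of farthest nodes. Define
$$q_r=2p^r,\qquad m_r=2p^{r+1}-p+1,\qquad q=q_d,\qquad m=m_d,\qquad \alpha=\frac{p+1}{m}. \tag{1.3}$$
For $U\in[0,\infty)^{\mathcal A}$, set $g_i(U)=U_i$ on $\mathcal A$. For the other nodes define $g_i$ recursively, and then define $\kappa_i$ for all nodes:
$$g_i(U)=\sum_{k:\,d_k=d_i-1}A_{ik}\,g_k(U)^{1/p},\qquad \kappa_i=\min\Big\{\tfrac12U^*RU:\ g_i(U)\ge1\Big\}. \tag{1.4}$$
The function $g_i$ is nondecreasing, concave and homogeneous of degree $p^{-d_i}$. Thus (1.4) is a convex program, and achieving $g_i(U)\ge v$ costs at best $\kappa_iv^{q_{d_i}}$. For $d\ge1$, with $\mathrm B$ the Beta function, put
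$$\mathcal C=\varepsilon^{-\frac{2(1-\alpha)}{p-1}}\;\frac{h_0^{1-\alpha}}{(q\alpha)^\alpha}\;\min_{i\in F}\frac1{V_i\kappa_i^\alpha}, \tag{1.5}$$
$$h_0=a\,2^a\,\frac{q-1}{q-2}\Big(1-\frac1q\Big)^{a+1/p}\mathrm B\Big(a,1+\frac1p\Big),\qquad a=\frac1{1-\alpha}. \tag{1.6}$$

There are three main results.

• *Solution of the TO and CC problems at large $T$.*

**Theorem 1.** *Under (H1)–(H3), the limit $j_0=\lim_{T\to\infty}T^{-1}\inf_u\mathbb EJ_T$ exists and is finite. Let $j>j_0$. If $d=0$, then $\inf_u\mathbb P(J_T>jT)\le e^{-cT}$ for some $c>0$ and all large $T$. If $d\ge1$, then*
$$\lim_{T\to\infty}T^{-\alpha}\log\inf_u\mathbb P(J_T>jT)=-\mathcal C\,(j-j_0)^\alpha. \tag{1.7}$$
*The limit is attained by a family of controls that also satisfies $\mathbb EJ_T/T\to j_0$.*

For $d\ge1$, consider the chance constraint $\mathbb P(J_T>jT)\le\exp(-cT^\alpha)$. If $c>\mathcal C(j-j_0)^\alpha$, it is infeasible at large $T$. If $c<\mathcal C(j-j_0)^\alpha$, it leaves the optimal mean cost rate unchanged. The threshold $e^{-cT}$, which is the natural one for linear systems, is infeasible at large $T$ for all $c>0$ and all $j$.

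• *The tail at a fixed horizon, and the failure of the risk-sensitive criterion.*

**Theorem 2.** *Assume (H1)–(H3) and $d\ge1$, and fix $T>0$. Then*
$$\lim_{z\to\infty}z^{-\alpha}\log\inf_u\mathbb P(J_T>z)=-\mathcal C.$$
*In particular, $\mathbb Ee^{\theta J_T}=\infty$ for every control and every $\theta>0$. Moreover, there is $\mathcal C'<\mathcal C$ such that every control not depending on $z$ satisfies $\limsup_{z\to\infty} z^{-\alpha}\log\mathbb P(J_T>z)\ge-\mathcal C'$.*

• *Insensitivity of the average to a weak nonlinearity.*

**Theorem 3.** *Assume (H2) and (H3). Let $f_i(x)=A_{ii}x+\varepsilon|x|^p$ with $p\ge2$, and let the matrix $A$ be Hurwitz. As $\varepsilon\downarrow0$, $j_0$ converges to the optimal Linear-Quadratic (LQ) cost rate $j_{\rm LQ}$.*

The exponent $\alpha$ has a simple explanation. The noise lifts a farthest node to height $L$ in time $L^{1-p}$, with probability about $\exp(-cL^{p+1})$. To stop the runaway, a neighbor must be held at $-L^p$. That requires the next node to be at $-L^{p^2}$, and so on up to a control of size $L^{p^{d+1}}$. The cost is of order $L^m$. Finding the constant is harder, because the controller must ration its effort without knowing where, how strongly or how often the noise will act.

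Earlier work on minimizing large deviation probabilities relies on duality with risk-sensitive control [4–6]. Theorem 2 shows that this duality is unavailable here. Risk-sensitive designs do exist for nonlinear chains when the control is not penalized as in (1.2) [16].

Stretched-exponential deviations caused by one large excursion go back to Nagaev [9]. For uncontrolled one-dimensional diffusions they were found by Nickelsen and Touchette [7] and proved by Bazhba, Blanchet, Laeven and Zwart [8]. Linear feedback against the fat tails produced by multiplicative noise is studied in [10]. We know of no earlier determination of an optimally controlled anomalous rate for a nonlinear network.

We borrow three general ideas: the link between small-noise control and differential games [11, 12], the construction of feedback from open-loop extremals [13], and the test-function method for blow-up [14]. The decay of $\alpha$ with $d$ is a lattice counterpart of the fact that a localized control cannot always prevent blow-up in a semilinear heat equation [15].

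Section II solves the deterministic game that governs a large excursion. Section III relates this game to the network. Section IV constructs controls with nearly optimal mean and well-behaved fluctuations. Theorems 1 and 2 are proved in Section V. Section VI proves Theorem 3 and treats the string, and Section VII lists open questions.

In Sections II–V we take $\varepsilon=1$. Multiplying $x$, $u$ and $\xi$ by $\nu=\varepsilon^{1/(p-1)}$ achieves this. It multiplies $V$ and $J_T$ by $\nu^2$, which produces the first factor in (1.5). We write $x^{\max}=\max_ix_i$ and $y^+=\max(y,0)$. The exponents conjugate to $p,q$ are $p',q'$, and $c,C$ are positive constants that may change from line to line.

## II. Deterministic Case: Instanton and Budget Game

In this Section $d\ge1$, so $q\ge4$. After rescaling, a farthest node will obey $\dot y=|y|^p-v+w$. The controller pays for $\int v^q$, and the noise pays the action $\frac12\int w^2$.

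### A. The instanton

The extremal trajectory, on which $w=\pi$, is defined by
$$\dot y=y^p-v+\pi,\qquad \dot\pi=-py^{p-1}\pi,\qquad v=\pi^{1/(q-1)},\qquad y(0)=0,\qquad v(0)^{q-2}=2/q'. \tag{2.1}$$
The conserved quantity $\pi(y^p-v/q'+\pi/2)$ vanishes, so
$$y^p=v/q'-\pi/2,\qquad \dot y=\pi/2-v/q. \tag{2.2}$$
Hence $\dot y(0)>0$ and $y>0$ for $s>0$. Also, $\pi$ decreases to zero and $y\to0$. The integral $\int\pi\,\mathrm ds=\int_0^{\pi(0)}\mathrm d\pi/(py^{p-1})$ is finite.

Put $h(s)=\int_s^\infty\pi^2/2$ and $b(s)=\int_s^\infty v^q/q$. Differentiating and using (2.2) verifies
$$mb=(p+1)h+\pi y. \tag{2.3}$$
Thus $b(0)=\alpha h(0)$. In addition, $h(0)-b(0)=\int\pi\dot y\,\mathrm ds=\int_0^{\pi(0)}y\,\mathrm d\pi$. The substitution $v=v(0)z^{1/(q-2)}$ then gives $h(0)=h_0$.

For a nonnegative test function $\pi$ define
$$I(\pi)=\int\sup_{y}\big(-\dot\pi y-\pi|y|^p\big)\,\mathrm ds=c_p\int\Big|\frac{\mathrm d}{\mathrm ds}\pi^{1/p'}\Big|^{p'}\mathrm ds,$$
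where $c_p$ depends only on $p$. On (2.1), the supremum is attained at $y(s)$. Multiplying the first equation by $\pi$ and integrating gives
$$\|\pi\|_2^2=I(\pi)+\|\pi\|_{q'}\|v\|_q .$$
This identity is preserved when $(y,v,\pi)$ is replaced by $(\lambda y,\lambda^pv,\lambda^p\pi)(\lambda^{p-1}s)$. That replacement multiplies $h(0)$ by $\lambda^{p+1}$ and $b(0)$ by $\lambda^m$.

Let $i$ attain the minimum in (1.5), and choose $\lambda$ so that $\kappa_i\|v\|_q^q=\beta$. We call the result the *instanton of budget $\beta$*. It satisfies
$$\|\pi\|_2^2=I(\pi)+(\beta/\kappa_i)^{1/q}\|\pi\|_{q'}=2V_i\,\mathcal C\beta^\alpha. \tag{2.4}$$
Its *truncation* is $\pi(s)(1-s/S)^{p'}$ on $[0,S]$. Since $\pi\in L^1\cap L^\infty$, the two norms and $I$ of the truncation converge to those of $\pi$ as $S\to\infty$.

### B. Feedback for one node

The next function will serve as the cost that the controller can guarantee from position $y$ against noise of total action $h$.

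**Lemma 1.** *There is a $C^2$ function $\Gamma(y,h)$ on $y\ge0$, $h>0$, with $\Gamma_y,\Gamma_h>0$, such that, with $v_*=\Gamma_y^{1/(q-1)}$,*
$$\Gamma(0,h)=\alpha h_0(h/h_0)^{1/\alpha},\qquad \Gamma_h(y,h)\ge\Gamma_h(0,h),\qquad \Gamma_y\,(v_*-y^p)=\frac{v_*^q}q+\frac{\Gamma_y^2}{2\Gamma_h}. \tag{2.5}$$

*Proof.* We first show that $\Delta=(p+1)h\dot y+y\pi^2/2$ is positive along (2.1). This is clear while $\dot y\ge0$. On the remaining half-line put $\sigma=-\dot y>0$. By (2.2), $y^p>\sigma$ and
$$\ddot y=py^{p-1}\Big(\frac{v}{q(q-1)}-\frac\pi2\Big)<py^{p-1}\sigma .$$
Therefore
$$\frac{\mathrm d}{\mathrm ds}\frac\Delta\sigma=\frac{\pi^2}2\Big(p-\frac{2py^p}\sigma+\frac{y\ddot y}{\sigma^2}\Big)<\frac{p\pi^2}2\Big(1-\frac{y^p}\sigma\Big)<0 .$$
Since $\Delta/\sigma\to0$ at infinity, $\Delta>0$.

It follows that $y^{p+1}/h$ increases strictly from $0$. It tends to infinity, because $h\asymp y^{2p(q-1)+1-p}$ at large $s$. So the map $(s,\lambda)\mapsto(\lambda y(s),\lambda^{p+1}h(s))$, whose Jacobian is $\lambda^{p+1}\Delta$, is a $C^2$ diffeomorphism of $[0,\infty)\times(0,\infty)$.

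Define $\Gamma=\lambda^mb(s)$ in these coordinates. Equations (2.2) and (2.3) give $\Gamma_y=\lambda^{m-1}\pi(s)$ and $\Gamma_h=\lambda^{m-p-1}$, and so $v_*=\lambda^pv(s)$. The two identities in (2.5) follow. At a fixed value of $\lambda^{p+1}h(s)$, the parameter $\lambda$ is smallest when $s=0$. This gives the inequality. ∎

### C. Many nodes and repeated excursions

The farthest nodes share one budget. Furthermore, $v_*(0,h)>0$, so repeated small disturbances could drain that budget if $v_*$ were used as it stands. The following lemma deals with both difficulties.

**Lemma 2.** *Fix $\beta_0>0$ and a small $\delta>0$. There are a $C^2$ function $\Psi(y,\beta)$, with $y\in\mathbb R^F$, and locally Lipschitz feedbacks $v_i(y,\beta)\ge0$, defined near $\mathcal K=\{\beta\le\beta_0,\ \Psi\ge\delta\}$, with the following properties.*

*(a) $\Psi$ depends only on $(y^+,\beta)$, which ranges over a compact set on $\mathcal K$. It is nonincreasing in $y$, and $\Psi(0,\beta)=\mathcal C(\beta/(1+\delta))^\alpha$. Also, $v_i=0$ when $y_i\le0$.*

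*(b) If $(0,\beta)\in\mathcal K$ and $\eta$ is small, then $\Psi(\eta\mathbf 1,\beta)\ge\Psi(0,\beta)-C\eta^{p+2}$.*

*(c) On $\mathcal K$,*
$$\sum_{i\in F}\Big[-\Psi_{y_i}(|y_i|^p-v_i)+\Psi_\beta\,\kappa_iv_i^q+\tfrac12V_i\Psi_{y_i}^2\Big]\le-c\sum_{i\in F}(y_i^+)^{2p+1}. \tag{2.6}$$

*Proof.* Put $\Gamma_i(y,h)=q\kappa_i\Gamma(y,V_ih)$, so that $\max_{i\in F}\Gamma_i(0,h)=(h/\mathcal C)^{1/\alpha}$. For small $\gamma>0$ take a smooth $\chi$ with $0\le\chi'\le1$, such that $\chi=0$ on $(-\infty,\gamma^3/2]$ and $\chi'=1$ on $[\gamma^3,\infty)$. With $z_i=\chi(y_i)$ define
$$\widehat\Gamma(y,h)=(1+\delta)\Big[(h/\mathcal C)^{1/\alpha}+\sum_{i}\big(\Gamma_i(z_i,h)-\Gamma_i(0,h)\big)\Big]+\frac{\gamma^{3/2}}{p+2}\sum_i(y_i^+)^{p+2}.$$
The inequality in (2.5) implies, for every $i$,
$$\widehat\Gamma_h\ge(1+\delta)\,\partial_h\Gamma_i(z_i,h)>0. \tag{2.7}$$

Define $\Psi$ by $\widehat\Gamma(y,\Psi)=\beta$. Then $\Psi_\beta=\theta:=1/\widehat\Gamma_h$ and $\Psi_{y_i}=-\theta\widehat\Gamma_{y_i}$. We have $\widehat\Gamma\ge\Gamma_i(z_i,h)$, and $\Gamma_y\ge y^{p(q-1)}$ by (2.5). Hence $y^+$ and $\theta$ are bounded on $\mathcal K$, uniformly in $\gamma$. For $y_i>0$ set
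$$v_i=\chi'(y_i)\,v_*(z_i,V_i\Psi)+E_i,\qquad E_i=(1+\gamma)y_i^p-\chi'(y_i)z_i^p,$$
and set $v_i=0$ otherwise. Property (a) is now clear. Property (b) holds because $\chi(\eta)=0$ for small $\eta$.

Terms of (2.6) with $y_i\le0$ vanish. For any other term, drop the index and write $P=\partial_y\Gamma_i(z,\Psi)$ and $\theta_i=1/\partial_h\Gamma_i(z,\Psi)$. Put
$$X=\widehat\Gamma_{y_i}=(1+\delta)\chi'P+\gamma^{3/2}y^{p+1}.$$
By (2.5), $P(v_*-z^p)=\kappa v_*^q+\frac12V\theta_iP^2>0$. Together with (2.7) and $\chi'^q\le\chi'^2$, this gives
$$\begin{aligned}X(y^p-v)&\le-(1+\delta)\chi'^2\big(\kappa v_*^q+\tfrac12V\theta_iP^2\big)-\gamma y^pX,\\ \kappa v^q&\le(1+\delta)\chi'^2\kappa v_*^q+C_\delta E^q,\\ \tfrac12V\theta X^2&\le\tfrac12(1+\delta)\chi'^2V\theta_iP^2+V\theta\gamma^{3/2}y^{p+1}X .\end{aligned}$$
The term under consideration is $\theta$ times the sum of the left sides. For small $\gamma$, that sum is at most $-\frac12\gamma^{5/2}y^{2p+1}+C_\delta E^q$.

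We always have $E\le2y^p$, and $E\le2\gamma y^p$ when $y\ge\gamma$. Since $q\ge4$ and $pq-2p-1\ge3$, it follows that $E^q\le C\gamma^3y^{2p+1}$. Taking $\gamma$ small proves (c). ∎

## III. Cascade Through the Network

The lemmas of this Section are pathwise: $\xi$ may be any continuous function. Fix $r\in\{0,\dots,d\}$, a time $t_0$ and a large $L$. With $e_k=(r-d_k)^+$, introduce
$$t=t_0+L^{1-p}s,\qquad x_k=L^{p^{e_k}}y_k,\qquad u=-L^{p^{r+1}}U,\qquad \xi(t)-\xi(t_0)=L\,\omega(s). \tag{3.1}$$
The control cost becomes $L^{m_r}\int\frac12U^*RU\,\mathrm ds$, and (1.1) becomes
$$\mu_k\,\mathrm dy_k=\big[f_k^L(y_k)-W_k\big]\mathrm ds+L^{p-p^{e_k+1}}\mathrm d\omega_k,\qquad W_k=U_k-\sum_{l\ne k}A_{kl}L^{p^{e_l}-p^{e_k+1}}y_l. \tag{3.2}$$
Here $\mu_k=L^{(p-1)(1-p^{e_k})}$ and $f_k^L(y)=|y|^p+o(1)(1+|y|^p)$. We call $W_k$ the *push* received by node $k$.

For an edge $l\to k$, the power of $L$ in $W_k$ equals $1$ if $d_l+1=d_k\le r$, and tends to zero otherwise. If $d_k<r$, then $\mu_k$ and the noise coefficient tend to zero. Otherwise both equal $1$.

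### A. The push that is necessary

**Lemma 3.** *Let $d_i=r$. Consider solutions with $L\to\infty$, defined either for $s\in[-1,S+1]$, or for $s\in[0,S+1]$ with $x(t_0)$ bounded. Suppose that $\sup|\omega|$ and $\int|U|^2$ stay bounded. Let $\pi\ge0$ be $C^1$ on $[0,S]$, with $\pi(S)=0$. Then, along a subsequence, there is a function $v\ge0$ such that*
$$\limsup\Big[\pi(0)y_i(0)+\int_0^S\pi\,\mathrm d\omega_i\Big]\le I(\pi)+\int_0^S\pi v\,\mathrm ds, \tag{3.3}$$
*and $\kappa_i\int v^{q_r}\le\liminf\int\frac12U^*RU$ on every subinterval of $[0,S]$.*

*Proof.* Take a $C^1$ weight $\phi\ge0$ that is positive on $[0,S]$, vanishes at $-1$ and $S+1$, and satisfies $|\dot\phi|\le C\phi^{1/p}$. Multiply (3.2) by $\phi$, integrate by parts and sum over $k$. Hölder's inequality gives
$$\sum_k\int\phi|y_k|^p\le C+C\sum_k\Big(\int\phi|y_k|^p\Big)^{1/p}.$$
So $y$ is bounded in $L^p(0,S)$. Pass to weak limits $\bar y$, $\bar U$ and $\bar W$.

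For $d_k<r$, test (3.2) against nonnegative smooth functions of compact support. Weak lower semicontinuity gives $|\bar y_k|^p\le\bar W_k$. Induction on $d_k$ then yields $\bar W_k\le g_k(\bar U^+)$ for all $d_k\le r$.

Take $v=g_i(\bar U^+)$. The cost bound follows from (1.4), because $R$ is diagonal. Finally, multiply the equation of node $i$ by $\pi$ and integrate. The bracket in (3.3) equals
$$\int(-\dot\pi y_i-\pi|y_i|^p)+\int\pi W_i+o(1),$$
which proves (3.3). ∎

A first consequence is that a high peak must be paid for:
$$(x_i(t)^+)^{m_{d_i}}\le C\Big(1+\int_{t-1}^{t+1}|u|^2+\sup_{|t'-t|\le1}|\xi(t')-\xi(t)|^{m_{d_i}}\Big). \tag{3.4}$$
If this failed, there would be a sequence with $L=x_i(t)\to\infty$, $U\to0$ in $L^2$ and $\omega\to0$. Lemma 3 with $\pi=(1-s/S)^{p'}$ would give $1\le c_pS^{1-p'}$, which is false for large $S$. To use (3.4) at $t<1$, we extend the solution to negative times by $x=u=0$ and $\xi_k(t)=-f_k(0)t$.

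### B. The push that can be delivered

We use the following barrier argument repeatedly. To bound $y(s)$ from above, integrate its equation from the last time at which $y$ was below a chosen level, or from the initial time if there is no such time. Hölder constants below refer to the exponent $1/3$.

For example, suppose that $u\le0$, $x^{\max}\le KL$, and $\omega$ has Hölder constant at most $H$. For large $L$, the barrier at zero gives
$$x_k(t)/L\le x_k(t_0)^+/L+(K^p+1)s+Hs^{1/3}. \tag{3.5}$$

**Lemma 4.** *Fix $S,K,H,\zeta,\delta>0$, and let $L$ be large. Suppose that on $[0,S']$, with $S'\le S$, we have $x^{\max}\le KL$ and $\zeta\le U_k\le K$ for $k\in\mathcal A$. Suppose also that $U$ and $\omega$ have Hölder constants at most $H$ there. Then, for $s\in[\delta,S']$,*
$$x_k\le0\ \text{ if }d_k<r,\qquad W_k\ge g_k(U)-\delta\ \text{ if }d_k\le r.$$

*Proof.* We prove the bound on $W_k$, for all $\delta>0$, by induction on $d_k$. Positive values of the neighbors lower $W_k$ by at most $CKL^{1-p}=o(1)$. This settles the case $d_k=0$.

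Suppose that the bound holds at a node with $d_k<r$. Then $y_k\le o(1)$, and the contribution of the noise to $y_k$ is $L^{1-p^{e_k}}\omega_k=o(1)$. Fix $s\ge\delta$ and put $z=g_k(U(s))^{1/p}$. This number lies in a fixed compact subset of $(0,\infty)$, so we may assume $\delta<z$.

By the induction hypothesis and the continuity of $U$, there are $\delta',c>0$, independent of $L$ and $s$, with the following property. On $[s-\delta',s]$, the bracket in (3.2) is at most $-c$ whenever $y_k>-z+\delta/2$. The barrier argument gives
$$y_k(s)\le\max(-z+\delta/2,\,-c\delta'/\mu_k)+o(1)\le-z+\delta<0 .$$
Substituting into (3.2) gives the bound on the push in the next layer, with $C\delta$ in place of $\delta$. ∎

When $\xi$ is Brownian and $t_0$ is a stopping time, $L^{(p+1)/2}\omega$ has the law of $\xi$. By Fernique's theorem,
$$\mathbb P(\text{the Hölder constant of }\omega\text{ on }[0,S]\text{ exceeds }H)\le C_S\,e^{-c_SH^2L^{p+1}}. \tag{3.6}$$

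An *$r$-kick at level $L$* starts from a state with $x^{\max}\le L$. It applies $U=G\mathbf 1$ for $0\le s\le1$, and is aborted if $x^{\max}$ reaches $2L$. Its control cost is at most $CL^{m_r}$.

For a suitable constant $G$ and all large $L$, the following holds. *If $\omega$ has Hölder constant at most $1$, the nodes with $d_k\le r$ stay below $2L$. If no other node causes an abort, they are nonpositive at the end.*

Indeed, (3.5) keeps these nodes below $3L/2$ for $s\le\delta$, with a fixed $\delta\le1/2$. After that Lemma 4 applies. Choose $G'\ge4$ with $\sup_{s\ge0}(s^{1/3}-G's)\le1/4$. For large $G$, a node with $d_k=r$ has drift at most $-2G'$ while $y_k\in[-1,2]$. Hence
$$y_k(s)\le\max\big(\tfrac32-G'(s-\delta),\,-1\big)+\tfrac14,$$
which proves the claim.

## IV. Average Cost

For now, let $j_0$ denote the lower limit of $T^{-1}\inf_u\mathbb EJ_T$. The sum of the uncontrolled drifts in (1.1) is at least $c|x|^2-C$. Therefore
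$$c\int_{t_1}^{t_2}|x|^2\,\mathrm dt\le\sum_i\big[x_i-\xi_i\big]_{t_1}^{t_2}+C\int_{t_1}^{t_2}(1+|u|)\,\mathrm dt, \tag{4.1}$$
and, in particular,
$$|x(t)|\le C\Big(x^{\max}(t)^++|\xi(t)|+\int_0^t(1+|u|)\Big). \tag{4.2}$$

### A. Returning from a large excursion

The *ladder* is a sequence of steps at levels $\ell\in\{L_0/2,L_0,2L_0,\dots\}$, where $L_0$ is large.

* At a level $\ell\ge L_0$, the step is a $d$-kick. It succeeds if it ends with $x^{\max}\le0$. The next level is then $L_0/2$.
* At the level $L_0/2$, the step applies $u=0$ for a time $t_*\le1$, and is aborted if $x^{\max}$ reaches $L_0$. It succeeds if it is completed with $|x|\le\rho$. The ladder then ends.
* After any failure, the level is doubled.

By (3.6), a kick fails with conditional probability at most $e^{-c\ell^{p+1}}$.

The same bound holds at the lowest level if $t_*$ is small and $\rho$ is large. Suppose the noise moves by at most $1$ during that step. The barrier at zero then excludes an abort. Moreover, $X=\sum_i(x_i-\xi_i+\xi_i(t_0))$ satisfies $\dot X\ge cX^2-C$. This bounds $X$ from below after time $t_*$, whatever its initial value.

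Let $\mathcal D$ be the sum of $\ell^{p+1}$ over the steps taken. For $c_1=2^{-p-3}c$ and a starting level $\ell_0$,
$$\mathbb E\,e^{c_1\mathcal D}\le e^{2c_1\ell_0^{p+1}}. \tag{4.3}$$
To see this, consider $\exp[c_1(\mathcal D+2\ell^{p+1})]$, where $\mathcal D$ is the sum so far and $\ell$ is the next level, taken to be zero at the end. A success at least halves the level. So the expected factor per step is at most $e^{-3c_1\ell^{p+1}/4}+e^{-c\ell^{p+1}/2}\le1$.

The ladder treats every node as if it were a farthest one. To match (3.4), we precede it by cheaper kicks. Put
$$\Lambda(x)=\max_i(x_i^+)^{m_{d_i}},\qquad X_r=\max(\Lambda(x),Z_0)^{1/m_r},$$
where $Z_0$ is a large constant. A *rescue from $x$* applies an $r$-kick at level $(r+1)X_r$, for $r=0,\dots,d$ in turn. After the $r$-kick it checks that
$$x_k\le0\ \text{ for }d_k\le r,\qquad x_k\le(r+2)X_{d_k}\ \text{ for }d_k>r.$$
If all checks pass, it runs the ladder from level $L_0/2$. After an abort or a failed check, it runs the ladder from the least level that is at least $\max(L_0,x^{\max})$.

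**Lemma 5.** *A rescue from $x$ lasts at least $t_*$ and ends in the ball of radius $\rho$. Its cost is at most*
$$\mathcal R=C\Big(1+|x|+\Lambda(x)+\sum_{\rm steps}\ell^m+\Xi\Big),$$
*where $\Xi$ is the largest displacement of the noise during the rescue. Moreover, $\mathbb E\mathcal R\le C(1+|x|+\Lambda(x))$.*

*Proof.* The duration is at most $d+1+\mathcal D$. The bound by $\mathcal R$ follows from the cost of the kicks and from (4.1).

Consider a node with $d_k>r$ during the $r$-kick. While $0\le x_k\le(r+2)X_{d_k}$, its drift is at most $C(X_{d_k}^p+X_r)$. This drift acts for a time at most $X_r^{1-p}$, so it contributes $o(X_{d_k})$ as $Z_0\to\infty$.

All checks therefore pass unless, in some kick, $\omega$ has Hölder constant above $1$ or $\xi$ oscillates by more than $X_d/2$. This has probability at most $Ce^{-cX_d^2}$. In that case the ladder starts below $CX_0$, and $X_0$ is a fixed power of $X_d$. Since $\sum\ell^m\le\mathcal D^{1/\alpha}$, the bound (4.3) shows that $\mathbb E\sum\ell^m$, the mean duration and $\mathbb E\Xi$ are all bounded. ∎

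Repeating rescues forever shows that $j_0<\infty$. Rescues also convert bounds in probability into bounds on the mean.

**Lemma 6.** *Fix $j>0$ and let $T$ be large. Given a control, put $P=\mathbb P(J_{T+1}>jT)+e^{-T}$. There is a control that agrees with it on $[0,T]$ outside an event of probability at most $P$, and whose cost $\widetilde J_T$ satisfies*
$$\mathbb E\widetilde J_T\le\mathbb E\min(J_T,jT)+CT^m\sqrt P .$$
*Consequently, for every $j<j_0$ and all large $T$,*
$$\inf_u\mathbb P(J_T>jT)\ge T^{-2m}. \tag{4.4}$$

*Proof.* Switch to repeated rescues as soon as the cost exceeds $jT$ or $x^{\max}$ reaches $T$. Suppose that a switch occurs before time $T$ although $J_{T+1}\le jT$. By (3.4), the noise then moves by $cT$ within unit time, which has probability less than $e^{-T}$.

Lemma 5, (4.2) and the Cauchy–Schwarz inequality bound the expected cost after the switch by $CT^m\sqrt P$. To obtain (4.4), apply this with a threshold between $j$ and $j_0$, and use $\mathbb E\widetilde J_T\ge(j_0-o(1))T$. For $j\le0$, (4.4) is trivial. ∎

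### B. Nearly optimal cycles

**Lemma 7.** *Let $j_1>j_0$. There is a control phase, called a* cruise*, that can start anywhere in the ball $|x|\le\rho$ and has the following properties. Its cost, duration and final state are bounded by deterministic constants. If $\mathcal R$ refers to the rescue that follows it, then*
$$Y=(\text{cost of the cruise})-j_1(\text{duration of the cruise})+\mathcal R$$
*satisfies $\mathbb EY\le-1$ for every starting point.*

*Proof.* Fix a small $\delta$. For some large $\tau$ take a reference solution $(\hat x,\hat u)$ with $\mathbb EJ_\tau\le(j_0+\delta)\tau$. Constants marked with $\delta$ below do not depend on $\tau$. By averaging, there are times $t_0\in[1,\delta\tau]$ and $t_2\in[(1-\delta)\tau,\tau-1]$ such that
$$\mathbb E\Big[|\hat x(t)|^2+\int_{t-1}^{t+1}|\hat u|^2\Big]\le C_\delta\qquad\text{for }t=t_0,\,t_2 .$$

*A bounded density.* Choose $a\ge\rho$ large and then $t_1-t_0\in(0,1)$ small, both independent of $\tau$. With probability at least $1-\delta$, we then have $|\hat x|\le a$ on $[t_0,t_1]$ and $\int_{t_0}^{t_1}|\hat u|^2\le a$.

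Stop the drift when either bound fails, so that its $L^2$ norm is bounded. By Girsanov's theorem and the Cauchy–Schwarz inequality, the probability that both bounds hold and $\hat x(t_1)\in E$ is at most $C_\delta|E|^{1/2}$, for every Borel set $E$. Truncating the resulting density shows that the law of $\hat x(t_1)$ dominates a density $\varrho\le C_\delta\mathbf 1_{|x|\le a}$ of mass at least $1-2\delta$.

*Joining the reference solution.* The cruise begins with $u=0$ for unit time, stopped if $|x|$ reaches $a+1$. A diffusion with bounded drift and constant nondegenerate covariance, killed on leaving a ball, has a time-one transition density that is bounded below on compact subsets of the ball [18]. By rejection sampling we can therefore accept the endpoint so that the accepted part of its law is exactly $c_\delta\varrho$.

Without acceptance, the cruise ends. After accepting a point $x'$, it follows the reference solution from $t_1$ to $t_2$, conditioned on $\hat x(t_1)=x'$. It is cut off earlier if $|x|$ plus the cost incurred since acceptance reaches a large constant $Z$.

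*The mean.* By (3.4) and (4.2), $\sup_{t\le t_2}(|\hat x|+\Lambda(\hat x))$ is integrable, and the mean of $|\hat x|+\Lambda(\hat x)$ at $t_2$ is at most $C_\delta$. For large $Z$, dominated convergence and Lemma 5 give $\mathbb E\mathcal R\le C_\delta$. Also for large $Z$, the reference solution is cut off with probability at most $\delta$. Hence
$$\mathbb EY\le C_\delta+c_\delta\tau\big[j_0+\delta-(1-3\delta)^2j_1\big].$$
Take $\delta$ small and then $\tau$ large. ∎

A *cycle* is a cruise followed by a rescue. When cycles are repeated, at most $1+T/t_*$ of them start before time $T$, and
$$J_T\le j_1T+C+\sum_{\rm cycles}Y. \tag{4.5}$$
Taking expectations shows that the limit defining $j_0$ exists.

Within a cycle the rescue starts from a bounded state. By (4.3), $\mathcal D$ and the duration have bounded exponential moments of some small order, and hence so does $\Xi$. In particular, $\mathbb EY^4\le C$. Taylor's formula and the Cauchy–Schwarz inequality give
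$$\mathbb Ee^{\lambda Y}\le1-\lambda+C\lambda^2\big(\mathbb Ee^{2\lambda|Y|}\big)^{1/2}. \tag{4.6}$$
If $d=0$, then $\sum\ell^m=\mathcal D$, so the right side is at most $1$ for some fixed $\lambda>0$. Chernoff's bound and (4.5), with $j_1<j$, prove Theorem 1 in that case.

## V. Optimal Asymptotic Controls

From now on $d\ge1$. We use the variables (3.1) with $r=d$ and $L=T^{1/m}$, and we write $n=L^{p+1}=T^\alpha$.

### A. No control does better

Fix $\delta>0$ and put $\beta=j-(1-\delta)(j_0-\delta)$. Let $i$ attain the minimum in (1.5), and let $\pi$ be the truncated instanton of budget $\beta$. Put
$$\Theta=I(\pi)+(\beta/\kappa_i)^{1/q}\|\pi\|_{q'}.$$

Take any control. By (4.4), the event $E_1=\{J_{(1-\delta)T}>(1-\delta)(j_0-\delta)T\}$ has probability at least $T^{-2m}$.

Since $Q>0$, there is $\rho_1$ such that $J_T\le jT$ forces a visit to $\{|x|\le\rho_1\}$ during $[(1-\delta)T,T-1]$. Let $t_0$ be the time of the first such visit, or $T-1$ if there is none. Define
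$$E_2=\Big\{\sup_{[0,S+1]}|\omega|\le H,\quad \int_0^S\pi\,\mathrm d\omega_i\ge\Theta+\delta\Big\}.$$

On $E_1\cap\{J_T\le jT\}$, the scaled control cost after $t_0$ is at most $\beta$. By Lemma 3 and Hölder's inequality, this event is disjoint from $E_2$ once $T$ is large, uniformly over controls. Thus $E_1\cap E_2\subset\{J_T>jT\}$.

The events $E_1$ and $E_2$ are independent. The integral in $E_2$ is Gaussian with variance $V_i\|\pi\|_2^2/n$. For large $H$ we obtain
$$\liminf_{T\to\infty}\frac1n\log\inf_u\mathbb P(J_T>jT)\ge-\frac{(\Theta+\delta)^2}{2V_i\|\pi\|_2^2}.$$
Let $S\to\infty$ and then $\delta\to0$. By (2.4), the right side tends to $-\mathcal C(j-j_0)^\alpha$.

### B. A control that attains the bound

Fix a small $\delta>0$. Apply Lemma 7 with $j_1=j_0+\delta$, and Lemma 2 with $\beta_0=j-j_0-4\delta$. Put $h_1=\Psi(0,\beta_0)$. The constants $\eta,M,S,\zeta,H$ below are chosen in this order, before $T\to\infty$.

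**Construction.** Run the cycles of Section IV with one change. Let $\ell^*$ be the ladder level in $(\eta L/2,\eta L]$. Replace the kick at level $\ell^*$ by an *episode*. During an episode the controller uses the observed noise to integrate the reduced model
$$\mathrm d\bar y_i=\big(|\bar y_i|^p-v_i(\bar y,\beta)\big)\mathrm ds+\mathrm d\omega_i\quad(i\in F),\qquad \mathrm d\beta=-\sum_{i\in F}\kappa_iv_i^q\,\mathrm ds. \tag{5.1}$$
Each episode starts from $\bar y=\eta\mathbf 1$. The budget $\beta$ initially equals $\beta_0$ and is carried over from one episode to the next.

Let $U^{(i)}$ be a minimizer in (1.4). The control applied is
$$U_k=\max\Big(\zeta,\ \max_{i\in F}v_i^{\,p^d}U_k^{(i)}\Big),\qquad k\in\mathcal A. \tag{5.2}$$
It satisfies $g_i(U)\ge v_i$ for $i\in F$, and $\frac12U^*RU\le\sum_i\kappa_iv_i^q+C\zeta^2$. The episode ends when $\max_i\bar y_i=\eta/8$. The ladder then resumes at level $\ell^*/2$.

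The controller gives up, and sets $u=0$, in any of the following cases:

1. More than $M$ episodes are called for.
2. $\Psi(\bar y,\beta)\le\delta$, or the total scaled time spent in episodes reaches $S$.
3. During an episode, $x^{\max}$ reaches $(K+1)L$, where $K$ bounds $y^+$ on $\mathcal K$. Or an episode ends with $x^{\max}>\ell^*/2$.

We follow the process until it gives up or completes the last cycle started before $T$. An episode lasts less than unit time and either halves the level or ends the process. So (4.3), the bound on $\mathbb E\mathcal R$, and (4.6) remain valid.

**Cost outside the episodes.** Put $\lambda=h_1n/(\delta T)$, which tends to zero. All levels are now at most $\eta L$, so
$$\lambda\sum\ell^m\le(h_1/\delta)\,\eta^{m-p-1}\mathcal D .$$
For small $\eta$, (4.3) shows that $\mathbb Ee^{2\lambda|Y|}$ is bounded uniformly in $T$. By (4.6), $\mathbb Ee^{\lambda Y}\le1$ for large $T$. Hence
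$$\mathbb P\Big(\sum_{\rm cycles}Y>\delta T\Big)\le e^{-h_1n}. \tag{5.3}$$

**Case 1.** By (4.3), there are at most $CT$ ladder steps, except with probability $e^{-T}$. Each episode follows a failed kick at level $\ell^*/2>\eta L/4$. The probability that at least $k$ episodes are called for is therefore at most
$$e^{-T}+(CT)^k\exp\big(-ck(\eta/4)^{p+1}n\big). \tag{5.4}$$
Take $M=\lceil C_1\eta^{-p-1}\rceil$, with $C_1$ large and independent of $\eta$. Case 1 then has probability at most $e^{-h_1n}$.

**Case 2.** During an episode, the right side of (2.6) is at most $-c_\eta$, where $c_\eta=c(\eta/8)^{2p+1}$. Put $S=h_1/c_\eta$. Let $s_{\rm tot}$ be the total scaled time spent in episodes, and define
$$Z=\exp\big[n\big(c_\eta s_{\rm tot}-\Psi(\bar y,\beta)\big)\big].$$
This process is frozen between episodes and equals $e^{-h_1n}$ before the first one.

The noise $\omega_i$ has variance $V_i/n$ per unit time, and the second derivatives of $\Psi$ are bounded on $\mathcal K$. By Itô's formula and (2.6), $Ze^{-Cs_{\rm tot}}$ is a supermartingale within each episode.

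By Lemma 2(a,b), the start of an episode multiplies $Z$ by at most $\exp(Cn\eta^{p+2})$. Since $M\eta^{p+2}=O(\eta)$, the product of these factors is at most $e^{\delta n}$ for small $\eta$. In Case 2 we have $Z\ge e^{-\delta n}$. Its probability is therefore at most $\exp[-(h_1-2\delta)n+CS]$.

**Case 3.** Choose $\zeta$ with $C\zeta^2S\le\delta$. By (3.6), for large $H$, the noise $\omega$ has Hölder constant at most $H$ in every episode, except with probability $e^{-h_1n}$. We show that Case 3 is then impossible for large $T$.

The drift of $\bar y_i$ is nonnegative when $\bar y_i\le0$. So $\bar y$ is bounded below as well as above. It follows that $\bar y$ and $U$ are bounded and uniformly Hölder, and that a completed episode has scaled length bounded away from zero.

Take a small $\delta'>0$. For $s\le\delta'$, (3.5) shows that every $x_k/L$ is at most $\eta+O(\delta'^{1/3})$. In the same interval, $\bar y_i=\eta+O(\delta'^{1/3})$.

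For $s\ge\delta'$, Lemma 4 shows that the nodes outside $F$ are nonpositive, and that $W_i\ge v_i-\delta'$ on $F$. The noise cancels in $y_i-\bar y_i$. Whenever this difference is positive,
$$\frac{\mathrm d}{\mathrm ds}(y_i-\bar y_i)\le C(y_i-\bar y_i)+2\delta'.$$
For small $\delta'$, Gronwall's lemma gives $y_i\le\bar y_i+\eta/8$. So $x^{\max}<(K+1)L$ throughout the episode, and $x^{\max}\le\eta L/4<\ell^*/2$ at its end.

**Total cost.** Suppose the controller never gives up. The control cost of all episodes is then at most $(\beta_0+\delta)T$. Their contribution $C\int|u|$ to (4.1) is $o(T)$. Adding these terms to (4.5) gives
$$J_T\le(j-2\delta)T+o(T)+\sum_{\rm cycles}Y.$$
Together with (5.3) and the three estimates above, this yields
$$\limsup_{T\to\infty}\frac1n\log\mathbb P(J_T>jT)\le-\mathcal C\Big(\frac{j-j_0-4\delta}{1+\delta}\Big)^\alpha+2\delta .$$
Letting $\delta\to0$ proves (1.7).

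**Mean cost.** By (5.4), with probability tending to one there is no episode at all. Then (4.5) and (5.3) give $\mathbb P(J_T>(j_0+3\delta)T)\to0$.

Construct the control for horizon $T+1$ and threshold $j-\delta$, and modify it by Lemma 6. The modification adds at most $e^{-T}$ to the tail bound, and it gives a mean cost of at most $(j_0+3\delta)T+o(T)$. Letting $\delta\to0$ slowly with $T$ completes the proof of Theorem 1. ∎

### C. Fixed horizon

We now prove Theorem 2. The lower bound on the probability is the argument of Section V.A with $t_0=0$, $L=z^{1/m}$ and $\beta=1$, without the event $E_1$. For the upper bound, use the control of Theorem 1 for the horizon $z/j\ge T$, and then let $j\to\infty$. Since $\alpha<1$, all positive exponential moments are infinite.

Now fix one control. We may assume that $\mathbb P(J_T>z)\le\exp(-\mathcal Cz^\alpha/2)$ for all large $z$, since otherwise the last assertion holds with $\mathcal C/2$.

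Let $\pi$ be the instanton of budget $1$. Put $C_0=\pi(0)^2/(2V_i)$ and $\beta_1=(4C_0s/\mathcal C)^{1/\alpha}$, so that $\beta_1=o(s)$ as $s\to0$. Suppose that the scaled cost is at most $\beta_1$ on $[0,s]$ and at most $1$ overall. By Hölder's inequality on the two intervals, the right side of (3.3) is at most
$$I(\pi)+(\beta_1/\kappa_i)^{1/q}\|\pi\|_{L^{q'}(0,s)}+\kappa_i^{-1/q}\|\pi\|_{L^{q'}(s,\infty)}<(1-cs)\|\pi\|_2^2 .$$
The strict inequality holds for small $s$, by (2.4) and $\pi(0)>0$. Fix such an $s$, and replace $\pi$ by a truncation for which the inequality persists.

Let $E_1$ be the event that, on $[0,s]$, the oscillation of $\omega$ is at most $H$ and $\int\pi\,\mathrm d\omega_i\ge(1-cs)\int\pi^2$. Let $E_2$ be the same event for $[s,S+1]$. For large $H$,
$$\mathbb P(E_1)\ge e^{-(C_0s+o(1))z^\alpha},\qquad\text{whereas}\qquad \mathbb P(J_T>\beta_1z)\le e^{-2C_0sz^\alpha}.$$
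So the part of $E_1$ on which the scaled cost over $[0,s]$ is at most $\beta_1$ has probability at least $\mathbb P(E_1)/2$. This part is independent of $E_2$. On its intersection with $E_2$, Lemma 3 forces $J_T>z$.

Hence $\mathbb P(J_T>z)\ge\exp[-((1-cs)^2\mathcal C+o(1))z^\alpha]$. The constants $c$ and $s$ do not depend on the control, so Theorem 2 follows. ∎

## VI. Weak Nonlinearity and the Example of a String

### A. Proof of Theorem 3

Let $\Pi>0$ solve the LQ Riccati equation and put $\Phi=\frac12x^*\Pi x$. For the linear system, the running cost plus the drift of $\Phi$ is at least $j_{\rm LQ}$, with equality under the LQ feedback.

*Lower bound.* Take a smooth function $\vartheta$ such that $\vartheta'$ takes values in $[0,1]$, has compact support, and equals $1$ on a long initial interval. We can also arrange $|\vartheta''(s)|\le\delta/s$. In the nonlinear system, the running cost plus the drift of the bounded function $\vartheta(\Phi)$ is then at least
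$$\vartheta'j_{\rm LQ}+\tfrac12(1-\vartheta')x^*Qx-C\delta-C_\vartheta\varepsilon\ \ge\ j_{\rm LQ}-C\delta-C_\vartheta\varepsilon .$$
Itô's formula gives $\liminf_{\varepsilon\to0}j_0\ge j_{\rm LQ}$.

*Upper bound.* Rescale to $\varepsilon=1$. The noise becomes $\nu\xi$ and costs are multiplied by $\nu^2$. Use the LQ feedback while $\Phi<\delta^2$, and run a rescue whenever $\Phi$ reaches $\delta^2$. In the rescue, lengthen the lowest ladder step, and count it as a success only if it ends with $\Phi\le\delta^2/2$.

This step succeeds with probability tending to one as $\nu\to0$. It starts from $x\le0$, so by the comparison principle for cooperative systems it stays below the solution started at zero, which remains small. After unit time it is bounded below, as in Section IV.A. From then on it stays above a solution of the stable linear system, which becomes small after a fixed time. Hence the expected cost of a rescue is bounded uniformly in small $\nu$.

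For small $\delta$, the function $\Phi$ strictly decreases along the noiseless closed-loop flow in $\{0<\Phi\le\delta^2\}$. The exit time from $\{\Phi<\delta^2\}$, starting in $\{\Phi\le\delta^2/2\}$, is therefore exponentially large in $\nu^{-2}$ with probability tending to one [19]. So the expected number of rescues before time $T$ is at most $C(1+\nu^3T)$.

Between rescues, the nonlinearity changes the drift of $\Phi$ by at most $C\delta^{p-1}$ times the running cost. Itô's formula gives, in the original units,
$$j_0\le\frac{j_{\rm LQ}}{1-C\delta^{p-1}}+C_\delta\nu .$$
Let $\nu\to0$ and then $\delta\to0$. ∎

### B. The string

Add a quadratic force to the periodic string of [1], with $N\ge3$ beads and $D>0$:
$$\mathrm dx_i=\big[Ax_i+\varepsilon x_i^2+D(x_{i+1}+x_{i-1}-2x_i)+Bu_i\big]\mathrm dt+\mathrm d\xi_i .$$
Here $A$, $B\neq0$, $Q$, $R$ and $V$ are scalars. If every bead is actuated, an exponentially small tail is achievable for every $j>j_0$.

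Otherwise, suppose that there are at least two actuators. Let $n_0\ge1$ be the length of the longest run of unactuated beads. Then
$$d=\lceil n_0/2\rceil,\qquad q=2^{d+1},\qquad \alpha=\frac3{2^{d+2}-1}=\frac37,\ \frac15,\ \frac3{31},\ \dots$$

Along a single path, (1.4) gives $g=D^{2-2^{1-d}}U^{2^{-d}}$. If $n_0$ is even, each middle bead of the run is reached by one shortest path. If $n_0$ is odd, the middle bead is reached by two, and each supplies half of the push. The largest $\kappa_i$ over $F$ is therefore
$$\kappa=\frac R{2B^2}\,D^{4-2^{d+2}}\times\begin{cases}1,&n_0\text{ even},\\ 2^{1-q},&n_0\text{ odd}.\end{cases}$$

In particular, removing the actuator from a single bead gives
$$-\log\inf_u\mathbb P(J_T>jT)\sim\frac{c_*}{V\varepsilon^{8/7}}\Big(\frac{16B^2D^4(j-j_0)T}R\Big)^{3/7},\qquad c_*=h_0^{4/7}\Big(\frac7{12}\Big)^{3/7}\approx0.99 .$$
The parameters $A$, $Q$ and $N$ enter only through $j_0$. For $A<0$, Theorem 3 shows that $j_0$ is close to its LQ value when $\varepsilon$ is small.

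## VII. Conclusions and Path Forward

For networks satisfying (H1)–(H3) with at least one unactuated node, an arbitrarily weak nonlinearity changes the speed of the optimal large deviations from $T$ to $T^\alpha$. The actuator layout affects this speed only through the distance $d$, so actuators placed to suppress the far tail should first minimize that distance. Apart from $j_0$, for which we give no formula, the optimal rate is determined by the static convex program (1.4). The optimizing control behaves like a mean-optimal one during typical operation and rations a fixed budget during rare excursions.

Several questions remain open.

* We keep $\varepsilon$ and $N$ fixed as $T\to\infty$. Comparing (1.7) with an exponential tail suggests a crossover near $T\sim\varepsilon^{-2/(p-1)}$, but we have not analyzed this joint limit.
* With an odd nonlinearity or couplings of both signs, different nodes can require opposite pushes. With correlated noise, several nodes can be lifted at once. Our formula does not cover these cases.
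* Theorem 2 shows that a control which does not know the threshold loses a constant factor in the rate. The best such factor is unknown.
* The control (5.2) uses exact observation of the farthest nodes. It remains to determine which tails are achievable with noisy or delayed measurements.
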